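\documentclass[onecolumn,aps,pre,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Graphs with finite-time consensus in a compromise process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the compromise process on a graph, the agents at the ends of a random edge replace their opinions by the average. We find all connected graphs on which opinions in general position reach exact consensus in finitely many steps. The number $N$ of agents must be a power of two, and Krapivsky and Plakhov conjectured that the graph must contain a spanning hypercube. We prove that for $N=2^k\geq 8$, consensus is reached with probability one on every connected graph except the path, the ring, and the star. In particular, it is reached on all trees of this size other than the path and the star. For any $N\geq 8$ and rational initial opinions, we show that, with the same three exceptions, consensus is attainable on a connected graph exactly when it is attainable on the complete graph.
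\end{abstract}
\maketitle

\section{Introduction}

Consider $N$ agents at the vertices of a connected simple graph $G$, each holding a real opinion $x_i$. A step of the compromise process selects an edge $e=\{i,j\}$ uniformly at random and applies the map
\begin{equation}
P_e:\ (x_i,x_j)\to\left(\frac{x_i+x_j}{2},\frac{x_i+x_j}{2}\right).
\end{equation}
On every connected graph the opinions converge to their mean \cite{AL}. We ask on which graphs they become {\em exactly} equal after finitely many steps.

The answer is known for complete graphs. Opinions are in general position if they satisfy no nontrivial relation $\sum n_jx_j=0$ with integers $n_j$ summing to zero. Such opinions reach consensus on $K_N$ if and only if $N=2^k$ \cite{Shi,CDSZ,KP}. The shortest route has $k\cdot 2^{k-1}$ steps \cite{Shi,KP}, and one such route uses only the edges of the $k$-dimensional cube. Coviello Gonzalez and Chrobak \cite{CC} characterized the dyadic initial opinions from which consensus is attainable on $K_N$. If the averaging weights can be chosen freely, finite-time consensus is possible on every connected graph \cite{KG,HSJ}, but these constructions do not apply when all weights equal $1/2$.

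Krapivsky and Plakhov \cite{KP} conjectured that finite-time consensus occurs precisely on the graphs containing a spanning cube, and asked for all minimal graphs on which it occurs. The complete answer is as follows.

\bigskip\noindent
{\bf Theorem 1}. Let $G$ be a connected graph with $N$ vertices. Suppose that one of the following holds:
\begin{enumerate}
\item $N\leq 2$;
\item $N=4$ and $G$ contains a ring of length four;
\item $N=2^k\geq 8$ and $G$ is not a path, a ring, or a star.
\end{enumerate}
Then a single finite sequence of steps brings every initial state to consensus. The random process reaches consensus with probability one, and the consensus time has an exponentially bounded tail. On every other connected graph, opinions in general position never reach consensus.

\bigskip
Thus the conjecture holds for $N=4$ and fails for every $N=2^k\geq 8$. For these $N$, the minimal graphs are exactly the trees other than the path and the star. Contrary to an assertion in \cite{KP}, leaves are no obstruction.

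Theorem 1 follows from a result that does not require $N$ to be a power of two. A nonzero rational vector with zero sum is proportional to an integer vector with coprime entries. We call it {\em regular} if there is no odd prime $p$ modulo which these entries are all equal. Since the sum is zero, only primes dividing the number of entries need to be examined.

\bigskip\noindent
{\bf Theorem 2}. Let $G$ be a connected graph with $N\geq 8$ vertices that is not a path, a ring, or a star. Rational opinions, not all equal, can be brought to consensus in finitely many steps if and only if the vector of their deviations from the mean is regular.

\bigskip
Regularity is the condition found in \cite{CC} for $K_N$ with $N\geq 4$. The proof there uses the freedom to average any two integers of equal parity, which a sparse graph does not offer.

Our proof makes one leaf of a spanning tree exactly equal to the mean, discards this leaf, and repeats. Ko and Gao \cite{KG} used this scheme with adjustable weights. With fixed weights there is no continuous parameter with which to solve the equation at the leaf. We show that a tree with five vertices supplies a discrete substitute: it can write prescribed blocks of binary digits into the opinions. We solve the equation approximately, both in the real sense and modulo odd numbers, and then remove the error by writing its digits.

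In Sec.~\ref{sec:1} we deduce Theorem 1 from Theorem 2. In Sec.~\ref{sec:fork} we analyze the five-vertex tree. The two approximation results are proved in Secs.~\ref{sec:odd} and \ref{sec:real}, and Theorem 2 in Sec.~\ref{sec:2}. Section~\ref{sec:future} lists open questions.

\section{Proof of Theorem 1}
\label{sec:1}

A {\em word} is a product of the matrices $P_e$. These are orthogonal projections, so reversing a word gives its adjoint. We write $\e_i$ for the unit vectors, $\one_A$ for the indicator vector of a set $A$, and $\one$ for the vector of ones.

A {\em walk} is a sequence of edges in which consecutive edges share a vertex. Let $\Lambda_e$ be the set of vectors in $\Z[\frac12]^N$ with equal entries at the ends of $e$. If $e$ and $e'$ are adjacent, then $P_{e'}$ acts on the three entries involved by
\[
(s,s,t)\to\left(s,\frac{s+t}{2},\frac{s+t}{2}\right).
\]
Hence a walk from $e$ to $e'$ gives an isomorphism $\Lambda_e\to\Lambda_{e'}$.

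Suppose first that $G$ satisfies condition 3. Choose a word for which the image of the zero-sum subspace of $\Q^N$ has minimal dimension. Since $N=2^k$, every nonzero vector in this image is regular. By Theorem 2, a further word would annihilate such a vector and lower the dimension. The image is therefore zero, and the word equals $\one\one^T/N$. Under condition 2, one averages along two opposite edges of the ring and then along the other two. Condition 1 is trivial. If the word has length $l$ and $G$ has $m$ edges, the probability of having no consensus after $jl$ steps is at most $(1-m^{-l})^j$.

Conversely, suppose that a word $W$ brings opinions in general position to consensus. Each row of $W-\one\one^T/N$ is a rational relation with zero sum, so $W=\one\one^T/N$. The entries of $W$ are dyadic, which gives $N=2^k$, as in \cite{Shi,KP}. It remains to exclude four kinds of graphs.

{\em The star, $N\geq 3$.} Every sequence of edges is a walk, so every word has rank at least $N-1$.

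{\em The path, $N\geq 3$.} Monotone opinions remain monotone. The last state before consensus is a constant vector plus a nonzero multiple of $\e_i-\e_{i+1}$, and this is not monotone.

{\em The ring, $N\geq 6$.} Apply the word to the vertices $x_1,\ldots,x_N$ of a convex polygon in the plane. The oriented areas $[x_i,x_j,x_l]$ of cyclically ordered triples are initially positive. In one step, each area stays the same, vanishes, or is averaged with another such area. So all of them remain nonnegative. The area $[x_1,x_3,x_5]$ loses at most half of its value, because no edge joins two of these vertices. It therefore never vanishes.

{\em The triangle with a leaf.} Let the edges be $12,23,24,34$, and start from $(1,1,-1,-1)$. Up to symmetry, the first nontrivial step gives $(1,0,0,-1)$. After the next one, the common opinion of the pair just averaged has a larger denominator than the other two opinions, so it is nonzero. This property persists as long as consecutive edges meet. The only disjoint edges are $12$ and $34$. Using them consecutively produces a nonzero multiple of $(1,1,-1,-1)$, and the argument restarts.

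\section{Compromise process on the fork}
\label{sec:fork}

The {\em fork} $F$ is the tree with vertices $1,\ldots,5$ and edges
\[
\mathsf a=\{1,3\},\quad \mathsf b=\{2,3\},\quad \mathsf c=\{3,4\},\quad \mathsf d=\{4,5\}.
\]
Every graph in Theorem 2 has a fork as a subgraph. Indeed, it has a vertex of degree at least three. Either some vertex is at distance two from it, or it is adjacent to all other vertices and two of these are adjacent. Both cases give a fork. Extending the fork to a spanning tree, we may assume from now on that $G$ is a tree containing $F$.

Let $\Pi$ be the plane of zero-sum vectors supported on $F$ with $x_2=x_3$ and $x_4=x_5$. It has the orthogonal basis
\[
\pi_1=(0,5,5,-5,-5),\qquad \pi_2=(4,-1,-1,-1,-1),
\]
with coordinates $\xi=(x_3-x_4)/10$ and $\eta=(2x_1-x_3-x_4)/10$. Let $E$ be the orthogonal projection onto $\Pi$, and let $J$ replace the five opinions on $F$ by their mean. We say that a $2\times 2$ matrix $K$ is {\em realized} if $J+KE$ is a word in the edges of $F$. The identity is realized by $\mathsf{bd}$, and realized matrices are closed under products and adjoints.

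We call $K$ {\em admissible} if it has rank one, its entries lie in $\Z[\frac12]$, and
\[
K_{21}\equiv 0,\qquad K_{22}\equiv 1 \pmod 5 .
\]
The {\em height} of a rational number, vector, or matrix is $h=\ln(2+H)$. Here the entries are written over their least common denominator, and $H$ is the largest absolute value among this denominator and the numerators.

\bigskip\noindent
{\bf Lemma 1}. There is an absolute constant $C$ such that $16^{-n}K$ is realized whenever $K$ is admissible and $n\geq Ch(K)$ is an integer.

\bigskip
We begin with four short sequences of steps, written in the order in which they are performed:
\[
\begin{array}{l|c|c}
 & \text{image of }(0,1,1,-1,-1) & \text{image of }(1,0,0,0,0)\\ \hline
\mathsf{cbd} & (0,1,1,-1,-1)/2 & (1,0,0,0,0)\\
\mathsf{a} & (1,2,1,-2,-2)/2 & (1,0,1,0,0)/2\\
\mathsf{cabcad} & (1,4,1,-3,-3)/8 & (5,4,5,1,1)/16\\
\mathsf{cababcad} & (7,12,7,-13,-13)/32 & (17,20,17,5,5)/64
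\end{array}
\]
Up to an additive constant, the two test vectors are $\pi_1/5$ and $\pi_2/5$. If we exchange the labels $1$ and $2$ after each of the last three sequences, their matrices on $\Pi$ are
\begin{equation}
D=\begin{pmatrix}\frac12&0\\0&1\end{pmatrix},\quad
A_1=\frac14\begin{pmatrix}3&1\\5&-1\end{pmatrix},\quad
A_2=\frac1{16}\begin{pmatrix}4&2\\10&1\end{pmatrix},\quad
A_3=\frac1{64}\begin{pmatrix}20&6\\30&9\end{pmatrix}.
\end{equation}
The exchange is a symmetry of the fork. Hence a product of realized matrices and an even number of the $A_i$ is realized. Set
\[
U(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad L(t)=\begin{pmatrix}1&0\\5t&1\end{pmatrix}.
\]
These are adjoint to each other, since $|\pi_1|^2=5|\pi_2|^2$. Direct multiplication gives
\begin{equation}
\label{identities}
A_1DA_2=\frac1{16}\begin{pmatrix}4&1\\0&1\end{pmatrix},\qquad
A_1L(1)\,U(1)\,A_1L(1)\,D^6=\frac1{16}\,U(-1).
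\end{equation}
Multiplying the first identity by $D^2$ on the right, or by $D$ on both sides, realizes $U(1)/16$ and $U(\frac12)/16$. The adjoint $L(1)/16$ is then realized, and the second identity realizes $16^{-4}U(-1)$. This yields $16^{-5}I$ and $16^{-6}I$, hence $16^{-n}I$ for all $n\geq 20$. Also $U(-1)A_1DA_2D=D^{-1}/16$. Thus each of the {\em generators}
\[
U(\pm1),\quad L(\pm1),\quad D^{\pm1}
\]
is realized after multiplication by $16^{-n}$, for any $n\geq 25$. Since $U(2t)=D^{-1}U(t)D$, the matrices $U(t)$ and $L(t)$ with $t\in\Z$ are products of $O(h(t))$ generators.

Let $K^*=\mathrm{diag}(0,1)$. Then
\[
U(-3)\,A_1DA_3\,D\,U(-1)\,D^{-1}L(1)=-\tfrac1{64}K^*,\qquad K^*L(1)U(t)K^*=(1+5t)K^* .
\]
The square of the first product is $16^{-3}K^*$. So the lemma holds for $K=\tau K^*$, where $\tau\equiv1\pmod 5$ is an integer.

For general $K$ we may assume, after multiplying by a power of $16$, that $K=(u_1,u_2)^T(5v_1,v_2)$ with integer entries and $u_2v_2\equiv 1\pmod 5$. We apply a Euclidean algorithm to the column. First use $U(t)$ to make $|u_1|\leq|u_2|/2$. If $|u_1|>|u_2|/3$, double $u_1$ with $D^{-1}$ and reduce again. Now $|u_1|\leq|u_2|/3$. Unless $u_1=0$, use $L(t)$ to make $|u_2|\leq 5|u_1|/2$, and repeat.

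Each round multiplies $|u_2|$ by at most $5/6$ and preserves $u_2$ modulo $5$. So $u_1=0$ after $O(h(K))$ rounds. Each new remainder is at most $5/2$ times the preceding one. Hence the heights of the quotients telescope, up to $O(1)$ per round, and their sum is $O(h(K))$. The adjoint algorithm reduces the row. Thus $K=g\,\tau K^*g'$, where $g$ and $g'$ are products of $O(h(K))$ generators, $\tau\equiv 1\pmod 5$, and $h(\tau)=O(h(K))$. This proves Lemma 1.

The operator $J$ is not a word, but it can be applied to many individual vectors. Let $(\xi,\eta)$ be the coordinates of $Ex$ for a rational $x$, and let $|\cdot|_5$ be the $5$-adic absolute value. Then
\begin{equation}
\label{flatten}
Ex=0\quad\text{or}\quad |\eta|_5<|\xi|_5\quad\Longrightarrow\quad\text{some word maps $x$ to $Jx$}.
\end{equation}
Indeed, in the second case a multiple of $(0,1)^T(-\eta,\xi)$ is admissible and annihilates $Ex$.

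\bigskip\noindent
{\bf Lemma 2}. A tree with at least eight vertices that contains a fork has a subtree $S$, consisting of a fork and two further vertices $6$ and $7$, in which some word annihilates $w=\e_6-\e_7$.

\bigskip
If $6$ and $7$ are adjacent, one step annihilates $w$. The same conclusion holds if they lie in a common fork inside $S$. With respect to that fork, either $Ew=0$, or $\eta$ is dyadic and $\xi\in\{\pm\frac1{10},\pm\frac1{20}\}$. So \eqref{flatten} applies.

Take any fork $F$. If some vertex is at distance two from $F$, we can choose $6$ and $7$ adjacent. Otherwise at least three leaves are attached to $F$. If two of them are attached to the same vertex or to adjacent vertices, they lie in a common fork inside the resulting $S$. In the remaining case, leaves are attached to $1$, to $2$, and to one of $4$ and $5$. Replace $F$ by the fork formed by $1,2,3,4$ and the leaf attached to $1$. This fork has either two outside vertices attached to $4$ or a vertex at distance two, and we are done.

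\section{Walks modulo odd numbers}
\label{sec:odd}

The walks from $e$ to $e$ form a semigroup $\Gamma_e$ of automorphisms of $\Lambda_e$, closed under adjoints. For an odd prime $p$, let $\mathcal G_p$ be the group of automorphisms of $\Lambda_e\otimes\Z_p$ that have determinant one, fix $\one$, and preserve the sum of the entries.

\bigskip\noindent
{\bf Lemma 3}. If a tree contains a fork, the closure of $\Gamma_e$ in $\prod_{p\ \mathrm{odd}}GL(\Lambda_e\otimes\Z_p)$ contains $\prod_{p\ \mathrm{odd}}\mathcal G_p$.

\bigskip
The closure is a closed subsemigroup of a compact group, so it is a group. Conjugation by a walk shows that the claim does not depend on $e$. Fix $p$, and let $H$ be the normal subgroup of the closure consisting of the elements that are trivial at all other primes. It is closed under adjoints, and we must show that $H\supseteq\mathcal G_p$.

For a vector $u$ and a linear form $\varphi$ with $\varphi(u)=0$, let $\T(u,\varphi)$ be the group of maps $x\to x+t\varphi(x)u$ with $t\in\Z_p$.

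\subsection{The fork}

Take $e=\mathsf b$. All maps under consideration are determined by their action on $y=(y_1,y_4,y_5)$, where $y_i=x_i-x_3$. The walks $\mathsf{bab}$, $\mathsf{bcb}$, and $\mathsf{bcdcb}$ act as $R_1$, $R_4$, and $R_4R_5$, where
\[
R_1y=y-\frac{y_1}4(3,1,1),\quad R_4y=y-\frac{y_4}4(1,3,1),\quad R_5y=y-\frac{y_4-2y_5}4(0,1,-1).
\]
The commutator $(R_1R_5)^{-1}R_5R_1$ is $y\to y-\frac14y_1(0,1,-1)$. Taking its powers and using the density of $\Z$ in $\prod\Z_p$, we get $\T((0,1,-1),y_1)\subset H$. We now take the adjoint, conjugate it by $R_4^{-1}$, and conjugate the result by $R_1$. This gives three more subgroups of $H$:
\[
\T((3,1,1),\,y_4-y_5),\qquad \T((2,2,1),\,y_4-2y_5),\qquad \T((1,3,1),\,y_1-y_4+2y_5).
\]
All three preserve the form
\[
\psi=y_1+y_4-4y_5=\textstyle\sum_i x_i-5x_5 .
\]
The first two fix $(1,0,0)$ and generate $SL_2(\Z_p)$ on $\ker\psi$, which has the basis $(3,1,1),(2,2,1)$. The third translates $(1,0,0)$ by any multiple of a primitive vector of $\ker\psi$. Together they generate the whole stabilizer of $\psi$ in $SL_3(\Z_p)$.

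The adjoints of $\T((3,1,1),\psi)$ and $\T((1,3,1),\psi)$ are $\T((0,0,5),y_1)$ and $\T((0,0,5),y_4)$. Thus, in the coordinates $(y_1,y_4,\psi)$, the group $H$ contains all matrices of determinant one with last row $(0,0,1)$, and also the elementary maps $\psi\to\psi+5ty_i$ for $i=1,4$. For $p\neq5$ these generate $SL_3(\Z_p)$. For $p=5$, an element of $\mathcal G_5$ has last row $(5\alpha,5\beta,1+5\gamma)$. The available column operations turn this row into $(5,0,1+5\gamma)$, then $(5,0,1)$, then $(0,0,1)$. In both cases $H\supseteq\mathcal G_p$.

\subsection{Adding a leaf}

Let $G$ be obtained by attaching a leaf $z$ to a tree $G'$ that contains a fork and satisfies the lemma. Choose $e$ in $G'$ containing the neighbor of $z$. Regard the two ends of $e$ as one {\em site}, labeled $0$, and each other vertex as a site. There are at least five sites. For sites $i,j$ put
\[
u_{ij}=\one_i/|i|-\one_j/|j|,\qquad \varphi_{ij}(x)=\langle u_{ij},x\rangle=x_i-x_j .
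\]
We claim that $H\supset\T(u_{kl},\varphi_{ij})$ for all distinct sites $i,j,k,l$. This is known if none of them is $z$.

Let $i,j,l$ be distinct sites other than $0$ and $z$. The walk from $e$ to the new edge and back is $I-\frac12u_{z0}\varphi_{z0}$. It conjugates $\T(u_{0l},\varphi_{ij})$ into $\T(u_{0l}+\frac14u_{z0},\varphi_{ij})$. Additivity in the first argument gives $\T(u_{zk},\varphi_{ij})\subset H$ for all $k\neq i,j,z$. The commutator of $\T(u_{zl},\varphi_{ji})$ and $\T(u_{jl},\varphi_{0i})$ is $\T(u_{zl},\varphi_{0i})$. Adjoints give the remaining cases of the claim.

Call a pair of sites {\em active} for a vector $x\in\Lambda_e\otimes\Z_p$ if $x_i-x_j$ is a unit. By the claim, an active pair allows us to change the entries at all other sites arbitrarily, keeping the sum. So we can activate any disjoint pair and, in two such moves, any pair. Suppose that a target vector has the same sum as $x$ and has an active pair $\{i,j\}$. We activate a pair disjoint from $\{i,j\}$, set $x_i$ and $x_j$ to their target values, and then set all other entries. Hence $H$ is transitive on the vectors with a given sum that are nonconstant modulo $p$.

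Now let $g\in\mathcal G_p$. By transitivity we may assume that $g\e_z=\e_z$. The vector $g^*\e_z$ then has sum $1$, has entry $1$ at $z$, and is nonconstant modulo $p$. So some pair $\{z,k\}$ is active. Use it to make another entry $x_i$ zero, and then use $\{z,i\}$ to make all entries except $x_z$ zero. This gives $g_1\in H$ with $g_1g^*\e_z=\e_z$. Since $g_1$ never changes the entry at $z$, also $g_1^*\e_z=\e_z$. Thus $gg_1^*$ and its adjoint both fix $\e_z$. Hence $gg_1^*$ lies in the group $\mathcal G_p$ of the tree $G'$, and $g\in H$. This proves Lemma 3.

\subsection{Consequences}

Let $V_e$ be the rational space of zero-sum vectors with equal entries at the ends of $e$. We write $V=V_{\mathsf b}$ and $\Gamma=\Gamma_{\mathsf b}$. Let $N\geq 6$ and let $q$ be odd.

(a) Any regular vector in $V$ with coprime integer entries can be mapped by $\Gamma$ to any other such vector modulo $q$. This follows from the transitivity just proved.

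(b) Every element of $SL(V\otimes\Q_p)$ sufficiently close to the identity is a $p$-adic limit of elements of $\Gamma$.

(c) The image of $\Gamma$ modulo $q$ is a finite group, and each residue class in $\Gamma$ is Zariski dense in $GL(V)$. Indeed, the Zariski closure of $\Gamma$ is a group. It contains $SL(V)$ by (b), and $\det R_1=1/4$, so it is $GL(V)$. The closure of the class of the identity is a group containing a fixed power of every element, so it is also $GL(V)$. Every other class contains a translate of this one.

\section{Approaching a hyperplane}
\label{sec:real}

The next lemma brings a vector exponentially close to a given hyperplane, while keeping it away from a second one.

\bigskip\noindent
{\bf Lemma 4}. Let $G$ be a tree with $N\geq7$ vertices containing a fork. There are constants $0<\theta<1$ and $C_1$, depending only on $G$, with the following property. Let $x\in V$ be nonzero, let $\ell$ and $\mu$ be independent linear forms on $V$, and let $q$ be odd. Then for every large integer $r$ there is a walk $W\in\Gamma$ of length at most $C_1r+O(1)$ such that
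\begin{equation}
\label{approach}
W\equiv I \pmod q,\qquad |\ell(Wx)|=O(\theta^r|Wx|),\qquad |Wx|=O(|\mu(Wx)|).
\end{equation}
The implied constants do not depend on $r$.

\bigskip
We use two contractions with overlapping images, a device familiar from the blenders of Bonatti and D\'iaz \cite{BD}. We also use the Perron--Frobenius theorem in Birkhoff's form \cite{Birkhoff}. Suppose that a linear map sends all nonzero vectors of a closed pointed convex cone into its interior. Then it contracts Hilbert's projective metric by a factor less than one. It also has a simple dominant eigenvalue, with an eigenvector in the interior of the cone.

The tree has three leaves $l_1,l_2,l_3$. Let $e$ be an edge containing none of them, and let $B=G-l_1-l_2$. Let $Z$ and $Z'$ be walks from $e$ to $e$ using exactly the edges of $B$ and of $G-l_3$, respectively. The powers of a product of orthogonal projections converge to the projection onto their common fixed space. So $Z^j$ tends to the operator $J_B$ that averages over $B$.

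Describe a vector of $V_e\otimes\mathbb R$ by $(\alpha,\beta,\zeta)$. Here $\alpha$ and $\beta$ are the opinions at $l_1$ and $l_2$ minus the mean over $B$, and $\zeta=x-J_Bx$. Apply $J_B$, then the step at $l_1$ or $l_2$, then $J_B$ again. The resulting operators are limits of elements of $\Gamma_e$, and they are given by
\[
f_1(\alpha,\beta,\zeta)=(\kappa\alpha,\beta-\epsilon\alpha,0),\qquad
f_2(\alpha,\beta,\zeta)=(\alpha-\epsilon\beta,\kappa\beta,0),
\]
where $\epsilon=\frac1{2(N-2)}\leq\frac1{10}$ and $\kappa=\frac12-\epsilon$. Both $f_1f_2$ and $f_2f_1$ map the nonzero vectors of the cone
\[
\mathcal C=\{\alpha\geq0\geq\beta,\ |\zeta|\leq\alpha-\beta\}
\]
into its interior. On the slope $t=-\beta/\alpha$ they act as
\[
\phi(t)=\frac{t}{1+\epsilon t}+\frac\epsilon\kappa\qquad\text{and}\qquad \frac1{\phi(1/t)} .
\]
We have $\phi(\frac34)<1$ because $\epsilon/\kappa\leq\frac14$, and $\phi(\frac43)>\frac43$ because $1/\kappa>\frac{16}9$. So the two images of the open interval $(\frac34,\frac43)$ cover the closed interval $[\frac34,\frac43]$.

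Let $\mathcal F$ consist of the nonzero multiples of the forms $\beta+t\alpha+\omega(\zeta)$ with $t\in[\frac34,\frac43]$ and $\|\omega\|\leq1$. Each of these forms vanishes at a nonzero point of $\mathcal C$. Fix $W_1,W_2\in\Gamma_e$ close to $f_1f_2$ and $f_2f_1$. By the covering property and compactness, we can ensure that both map $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$, and that for each $\ell'\in\mathcal F$ one of $\ell'W_1$, $\ell'W_2$ lies in $\mathcal F$. Let $\theta$ bound their contraction factors, and let $C_1$ bound their lengths.

We next find a walk $W_0$ from $e$ to $\mathsf b$ such that $\ell W_0\in\mathcal F$, and $\ell W_0$ and $\mu W_0$ have no common zero in $\mathcal C\setminus\{0\}$. By (c), the walks from $e$ to $\mathsf b$ are Zariski dense among the isomorphisms $V_e\to V$. So we can choose finitely many such walks $g$, all with $\ell g(\e_{l_3}-\one/N)\neq0$, for which the products $\ell g\wedge\mu g$ span the alternating bilinear forms on $V_e$.

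As $j\to\infty$, each $\ell gZ'^j$ tends to a nonzero multiple of the form $x_{l_3}$. On the plane $\zeta=0$ this form equals $-(\alpha+\beta)/N$. Fix $j$ so large that, on this plane, each $\ell gZ'^j$ is a nonzero multiple of some $\beta+t\alpha$ with $\frac34<t<\frac43$. Since $Z'^j$ is invertible, for one of our walks $g$ the forms $\ell gZ'^j$ and $\mu gZ'^j$ are independent on the plane. Then $W_0=gZ'^jZ^{j'}$ has the required properties for large $j'$.

Fix a walk $W'$ from $\mathsf b$ to $e$. High powers of $W_1$ move every vector outside a certain hyperplane into $\pm\mathcal C$. By (c), we can choose a representative $g'$ of each residue class of $\Gamma$ modulo $q$, and then one exponent $j''$, so that all the vectors $W_1^{j''}W'g'x$ lie in $\pm\mathcal C$.

Now choose indices successively so that $\ell W_0W_{i_1}\cdots W_{i_r}\in\mathcal F$, and put
\[
W=W_0\,W_{i_1}\cdots W_{i_r}\,W_1^{j''}W'g',
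\]
where $g'$ is the representative that makes $W\equiv I\pmod q$. The cone $W_{i_1}\cdots W_{i_r}\mathcal C$ has angular diameter $O(\theta^r)$ and contains a nonzero point of $\ker\ell W_0$. On the unit vectors of $\mathcal C\cap\ker\ell W_0$, the form $\mu W_0$ is bounded away from zero. This gives \eqref{approach}.

\section{Proof of Theorem 2}
\label{sec:2}

\subsection{Reduction to the removal of one leaf}

Subtract the mean and scale the opinions to coprime integers. If they are all congruent modulo an odd prime $p$, their common residue is nonzero and is preserved by every step. So regularity is necessary.

Let $x$ be regular. Choose the subtree $S$ of Lemma 2, and let $F$ be its fork. If $P_ex$ is constant modulo $p$ for $e=\{i,j\}$, then modulo $p$ the vector $x$ is a constant plus a nonzero multiple of $\e_i-\e_j$. For a given $p$, this holds for at most one edge. The tree has more edges than $N$ has prime divisors, so some $P_ex$ is regular or zero. A walk from $e$ to $\mathsf b$ preserves regularity. We may therefore assume that $x\in V$. Theorem 2 now follows by induction from Lemma 2 and the next lemma.

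\bigskip\noindent
{\bf Lemma 5}. Let $G\supseteq S$ be a tree with $N$ vertices, and let $x\in V$ be regular. If $N=7$, some word maps $x$ to a multiple of $w=\e_6-\e_7$. If $N\geq8$ and $z$ is a leaf outside $S$, some word maps $x$ to a vector of $V$ that vanishes at $z$ and is regular on $G-z$.

\bigskip
Let $Y$ be the space of zero-sum vectors constant on $F$. It has dimension $d=N-5$, and there are orthogonal decompositions
\[
V=\Pi\oplus\Q(\e_4-\e_5)\oplus Y,\qquad Y=Y_S\oplus Y'.
\]
Here $Y'$ consists of the vectors constant on $S$, and $Y_S$ is spanned by $w$ and $w'=5\e_6+5\e_7-2\cdot\one_F$. On $V$, the operator $J$ is the projection onto $Y$. When $N=7$ we put $z=3$; a vector of $Y$ vanishing at $z$ is then a multiple of $w$. In both cases we have to make the entry at $z$ zero.

We use the basis of $V$ formed by $\pi_1,\pi_2,\e_4-\e_5,w,w'$ and a basis of $Y'$. Unless stated otherwise, congruences modulo powers of $5$ refer to coordinates in this basis.

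The construction involves an integer $\nu$, the number of blocks of digits to be written. It depends only on $G$ and will be specified in Sec.~\ref{sec:write}.

\subsection{Accumulating corrections}

Lemma 1 writes only about $n/C$ digits at distance $n$ from the radix point. We now arrange several uses of it so that their effects add up with no cross terms.

Define traceless operators, equal to zero on the basis vectors not listed, by
\[
\mathcal N:\ w'\mapsto\pi_1,\ \ w\mapsto\pi_2,\qquad\qquad
\mathcal N':\ \pi_2\mapsto w',\ \ \pi_1\mapsto w,\ \ w\mapsto\pi_1 .
\]
By (b), applied to $S$, there are $j\geq1$ and walks $M,M'\in\Gamma$ inside $S$ with
\begin{equation}
\label{MM}
M\equiv I+5^{j+1}\mathcal N \pmod{5^{j+2}},\qquad M'\equiv I+5^{j}\mathcal N' \pmod{5^{j+1}}.
\end{equation}
Both fix $Y'$ pointwise and preserve its orthogonal complement. Let
\[
\Omega=\{X\in V:\ JX\equiv w \bmod 5,\ \ EX\equiv0 \bmod 5^{j+1}\}.
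\]
If $X\in\Omega$ and $K$ is a dyadic matrix, then $X'=(J+KE)X$ lies in $\Omega$. So does the image of $X'$ under any map congruent to $I$ modulo $5^{j+1}$. Moreover, $EM'X'\equiv5^j\pi_1\pmod{5^{j+1}}$. By \eqref{flatten}, some word therefore maps $X'$ to $JM'X'\in\Omega\cap Y$. Each use of $JM'$ below is justified in this way.

The operator $A=JM'JM$ on $Y$ is congruent to $I$ modulo $5$, so it is invertible. Put
\[
b_0=JM'\pi_2,\qquad b_i=A^ib_0 .
\]
These vectors lie in $Y_S$, and $5^{-j}b_i\equiv w'\pmod 5$. Let $m$ be a nonzero rational form on $Y$ that vanishes on $Y'$ and on $b_0$.

By \eqref{MM}, the maps $EM:Y_S\to\Pi$ and $JM':\Pi\to Y_S$ are invertible. Also $5^{-2j-1}EMb_{i-1}\equiv\pi_1\pmod 5$, and the preimage of $b_i$ in $\Pi$ is congruent to $\pi_2$ modulo $5$. So for $i=1,\ldots,\nu$ there is an admissible matrix $K_i$ whose kernel is spanned by $EMb_{i-1}$ and whose image is spanned by this preimage. For $y\in Y$ we then have
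\[
JM'(J+\delta K_iE)My=Ay+\delta\,\gamma_i\,m(A^{1-i}y)\,b_i
\]
with a rational constant $\gamma_i\neq0$. Apply these maps in turn, with parameters $\delta_1,\ldots,\delta_\nu$, to a vector $y_0\in\Omega\cap Y$. Since $m(b_0)=0$, the result is
\begin{equation}
\label{accumulate}
y_\nu=A^\nu\Big[y_0+m(y_0)\Big(\sum_{i=1}^\nu\gamma_i\delta_i\Big)b_0\Big].
\end{equation}
If the $\delta_i$ are dyadic and the matrices $\delta_iK_i$ are realized, then some word maps $y_0$ to $y_\nu$.

The construction ends with a walk $g$ satisfying $(gb_\nu)_z\neq0$. For $N=7$ we take $g=I$, which works because $b_\nu$ is not proportional to $w$. For $N\geq8$, property (c) provides such a $g\in\Gamma$ arbitrarily close to $I$ at all odd primes dividing $5(N-1)$. The form $y\mapsto y_z$ is nonzero on $Y$ and vanishes at $w$. Hence, if $g$ is close enough to $I$, there is $y^*\in\Omega\cap Y$ such that $y=y^*$ satisfies
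\begin{equation}
\label{goal}
(gy)_z=0,\qquad gy\equiv w\ \text{ entrywise modulo every odd prime dividing }N-1 .
\end{equation}
Fix such a $g$. It suffices to reach any $y_\nu\in\Omega\cap Y$ that satisfies \eqref{goal}, because $gy_\nu$ is then nonzero and has the properties required in Lemma 5.

Define a form on $Y$ by $f(y)=(gA^\nu y)_z/(gb_\nu)_z$. Then $f(b_0)=1$, so $f$ and $m$ are independent. By \eqref{accumulate}, the equation $(gy_\nu)_z=0$ becomes
\begin{equation}
\label{equation}
\sum_{i=1}^\nu\gamma_i\delta_i=\Delta,\qquad \Delta=-\frac{f(y_0)}{m(y_0)} .
\end{equation}
We must prepare $y_0$ so that $\Delta$ is small, has controlled denominator, and has the correct residues.

\subsection{A model trajectory}

We obtain $y_0$ from a vector $X_0\in\Omega$ by
\begin{equation}
\label{prepare}
X_i=M_i(J+Q_iE)X_{i-1}\quad(1\leq i\leq d),\qquad y_0=JM'(J+Q_{d+1}E)X_d .
\end{equation}
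The $Q_i$ will be realized dyadic matrices with zero first row. The $M_i\in\Gamma$ are fixed walks congruent to $I$ modulo $5^{j+1}$. Thus all $X_i$, as well as $y_0$, lie in $\Omega$.

By the {\em model} we mean the linear maps obtained by formally setting all $Q_i=K^*$ and all $\delta_i=1$. In the model, both
\[
\lambda=f(y_0)+m(y_0)\sum_i\gamma_i\qquad\text{and}\qquad c_i=\det(EM_i\pi_2,\ EM_iJX_{i-1})
\]
are linear forms in $X_0$. The model maps $X_0\mapsto y_0$ and $X_0\mapsto y_\nu$, restricted to $Y$, are congruent to $I$ modulo $5$. In particular they are invertible, so $\lambda$ and $m(y_0)$ are independent forms.

We require two properties of the walks $M_i$:
\begin{enumerate}
\item[(i)] The map $y\mapsto(EM_1y,\ EM_2JM_1y,\ \ldots,\ EM_dJ\cdots JM_1y)$ is injective on $Y$.
\item[(ii)] For each $i$, the forms $c_i$ and $\lambda$ are independent.
\end{enumerate}
These are Zariski open conditions on $GL(V)^d$. By (c), it suffices to check that each is nonempty. For (i), let $M_i$ add to a vector its $i$th coordinate in $Y$ times $\pi_1$. For (ii), let $M_i$ be generic and let the other maps be $I$. At $X_0=\pi_2$ we then have $c_i=0$ and $\lambda\neq0$, while $c_i$ does not vanish on $Y$. We fix walks with both properties.

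There is a regular vector $X^*\in\Omega$ whose model trajectory satisfies \eqref{goal}, with $m(y_0)\neq0$ and all $c_i\neq0$. To find it, start from the preimage of $y^*$ in $Y$, which lies in $\Omega$. Perturb it within the hyperplane $\lambda=0$ to make $m(y_0)$ and the $c_i$ nonzero, using a perturbation that is small at the odd primes dividing $5(N-1)$. Finally add $N^{-n}(\e_4-\e_5)$ with $n$ large. This makes the vector regular, and it does not affect the trajectory because $J$ and $E$ annihilate $\e_4-\e_5$.

Write $X^*=cx^*$, where $x^*$ has coprime integer entries. Rescale $x$ so that $x/c$ also has coprime integer entries.

Let $B$ be an odd positive integer with $B/(5\gamma_i)\in\Z[\frac12]$ for all $i$. Choose a finite set $\Sigma$ of odd primes that includes those dividing $5(N-1)B$. Let $\mathcal O$ be the ring obtained from $\Z$ by inverting $2$ and the primes in $\Sigma$. We take $\Sigma$ so large that the following hold:
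\begin{itemize}
\item all the fixed maps and forms above, and the numbers $\gamma_i$, are defined over $\mathcal O$;
\item the map in (i) has a left inverse over $\mathcal O$;
\item each vector $EM_i\pi_2$, which is nonzero by (ii), belongs to a basis of $\mathcal O^2$.
\end{itemize}

By $p$-adic continuity there is a modulus $q$, divisible by $5$ and with all prime factors in $\Sigma$, with the following property. Suppose that, entrywise over $\Z[\frac12]$,
\begin{equation}
\label{close}
X_0/c\equiv x^*,\qquad Q_i\equiv K^* \pmod q .
\end{equation}
Then $X_0\in\Omega$, the numbers $c_i$ and $m(y_0)$ computed from \eqref{prepare} are nonzero, and
\begin{equation}
\label{residue}
\Delta-\sum_i\gamma_i\in B\Z_p\qquad\text{for all }p\in\Sigma .
\end{equation}
Furthermore, the vector $A^\nu[y_0+m(y_0)\Delta b_0]$ satisfies \eqref{goal}. Enlarging $q$, we also assume that $q\gamma_i\in B\Z_p$ for all $i$ and all $p\in\Sigma$. Let $\omega$ be the order of $16$ modulo $q$.

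\subsection{Controlling the size and the denominator of $\Delta$}

Let $\Phi=JM'JM_dJ\cdots M_1J$ be the map $X_0\mapsto y_0$ obtained by setting all $Q_i=0$. On $Y$ it is congruent to $I$ modulo $5$, so the forms $\ell=f\Phi$ and $\mu=m\Phi$ are independent. By (a), a walk makes $x/c$ congruent to $x^*$ modulo $q$. Apply Lemma 4 to the resulting vector, and call the outcome $X_0$. It satisfies the first congruence in \eqref{close}, and
\[
h(X_0)\leq C_1r\ln2+O(1).
\]
From now on $r\to\infty$, and implied constants may depend on everything except $r$.

We choose $Q_1,\ldots,Q_{d+1}$ in turn. Let $(\xi,\eta)$ be the coordinates of $EX_{i-1}$, and write $\Z\xi+\Z\eta=\Z\sigma$ with $\sigma=t_1\xi+t_2\eta$. The integers $t_1,t_2$ can be taken of height at most $h(X_{i-1})+O(1)$. For an integer $t$ and a multiple $n$ of $\omega$, put
\begin{equation}
\label{Qi}
Q_i=16^{-n}\begin{pmatrix}0&0\\ qtt_1&1+qtt_2\end{pmatrix}.
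\end{equation}
Then $Q_i\equiv K^*\pmod q$, and
\[
Q_iEX_{i-1}=s_i\pi_2,\qquad s_i=16^{-n}(\eta+qt\sigma).
\]
Let $\mathfrak a_i$ be the fractional ideal of $\mathcal O$ generated by the coordinates of $EX_i$. Note that $s_i\in\mathfrak a_{i-1}=(\sigma)$.

For $i\leq d$ we choose $t$ so that $\mathfrak a_i\supseteq\mathfrak a_{i-1}$. In a basis of $\mathcal O^2$ of determinant one that begins with $EM_i\pi_2$, the vector $EX_i$ has coordinates $(c_i'+s_i,\,c_i)$. Here $c_i'$ and $c_i\neq0$ are fixed linear forms evaluated at $X_{i-1}$. We want
\[
(c_i'+s_i,\,c_i)=(c_i',\,c_i,\,\sigma).
\]
This can fail only at primes dividing the index of $(c_i)$ in the right-hand side. At each such prime it fails for at most one residue of $t$, since $16^{-n}q$ is a unit of $\mathcal O$. By the Chinese remainder theorem, a suitable $t$ exists between $0$ and that index.

Now all the $EX_i$ have coordinates in $\mathfrak a_d$, and $s_1,\ldots,s_d\in\mathfrak a_d$. By \eqref{prepare}, the map in (i) sends $JX_0$ to a vector with coordinates in $\mathfrak a_d$. Applying its left inverse shows that $JX_0$ has coordinates in $\mathfrak a_d$. The same is then true of $X_d$ and of $\bar y=JM'JX_d$.

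At the last stage, $y_0=\bar y+s_{d+1}b_0$ and $(\sigma)=\mathfrak a_d\neq0$. Therefore
\[
\frac{f(y_0)}{\sigma}=\frac{f(\bar y)+16^{-n}\eta}{\sigma}+16^{-n}qt,\qquad \frac{m(y_0)}{\sigma}=\frac{m(\bar y)}{\sigma},
\]
and both fractions on the right lie in $\mathcal O$. So we can choose $t$, between $0$ and the index of $(m(\bar y)/\sigma)$ in $\mathcal O$, such that
\begin{equation}
\label{integral}
\Delta\in\mathcal O .
\end{equation}

At every stage, the bound on $t$ is independent of $n$. Its logarithm is at most an absolute constant times $h(X_{i-1})$, plus $O(1)$. We can therefore choose $n$ before $t$. We take the least multiple of $\omega$ for which, for all $t$ within the bound, Lemma 1 realizes $Q_i$ and $\|Q_i\|\leq\theta^r$. Then
\[
h(X_i)\leq C'\big(h(X_{i-1})+r\big)+O(1),
\]
and similarly for $y_0$, where $C'$ depends only on $C$ and $\theta$. The fixed linear maps contribute only to the $O(1)$ terms. There are $d+1$ stages, so
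\begin{equation}
\label{height}
h(\Delta)\leq C_2r+O(1),
\end{equation}
where $C_2$ depends only on $G$. It is essential that $C_2$ does not depend on $\nu$, on the walks $M_i$ and $g$, or on $q$.

Finally, $y_0=\Phi X_0+O(\theta^r|X_0|)$. Together with \eqref{approach}, this gives
\begin{equation}
\label{small}
\Delta=O(\theta^r).
\end{equation}

\subsection{Writing the digits of $\Delta$}
\label{sec:write}

Fix an integer $i_0>C\ln16$, and choose $\nu$ so that
\begin{equation}
\label{nu}
\frac12\Big(1+\frac\nu{i_0}\Big)\ln\frac1\theta>C_2 .
\end{equation}
This choice depends only on $G$, as promised. Let $\rho$ be the largest multiple of $\omega$ with $16^{-i_0\rho}\geq\theta^{r/2}$. Put $n_i=(i_0+i)\rho$ and
\[
\Delta'=\frac1B\Big(\Delta-\sum_{i=1}^\nu\gamma_i16^{-n_i}\Big).
\]
By \eqref{integral}, $\Delta'\in\mathcal O$. By \eqref{residue} and the choice of $\omega$, it is integral at every prime in $\Sigma$. Hence $\Delta'$ is dyadic.

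For large $r$, Eq.~\eqref{small} gives $|\Delta'|\leq16^{-n_0}$. By \eqref{height} and \eqref{nu}, the number $16^{n_\nu}\Delta$ has odd denominator, so $16^{n_\nu}\Delta'$ has bounded denominator. Expansion in base $16^\rho$ gives
\[
\Delta'=\sum_{i=1}^\nu16^{-n_i}\tau_i,\qquad |\tau_i|\leq16^\rho,
\]
where the $\tau_i$ are integers, except that $\tau_\nu$ may have a bounded power of two as its denominator. Set
\[
\delta_i=16^{-n_i}\Big(1+\frac{B\tau_i}{\gamma_i}\Big).
\]
These numbers solve \eqref{equation}. The matrix $(1+B\tau_i/\gamma_i)K_i$ is admissible and has height at most $\rho\ln16+O(1)$. Since $n_i\geq i_0\rho$, Lemma 1 realizes $\delta_iK_i$ for large $r$.

Thus some word maps $x$ to $y_\nu=A^\nu[y_0+m(y_0)\Delta b_0]$, which lies in $\Omega\cap Y$ and satisfies \eqref{goal}. Applying $g$ completes the proof of Lemma 5, and with it the proofs of Theorems 2 and 1.

\section{Future directions}
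\label{sec:future}

Our construction gives long words, and we have made no attempt to estimate the shortest one. On the cube the minimum is $k\cdot2^{k-1}$ \cite{Shi,KP}. It would be interesting to know which graphs attain this value, and whether the minimum is polynomial in $N$ on all the graphs of Theorem 1. The growth of the average consensus time is also open.

Theorem 2 says when rational opinions reach consensus with positive probability. When $N$ is not a power of two, a step can destroy regularity, after which consensus is impossible. Determining the probability of consensus in this case is another natural problem.

\end{document}
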